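# The Critical Prediction Horizon under Denial-of-Service for Single-Input Processes with One Uncertain Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote controller can bridge Denial-of-Service (DoS) outages by loading $h$ future inputs into an actuator buffer. We ask how large $h$ must be to match a co-located controller when the process is not exactly known. We consider unstable single-input linear processes with no imaginary-axis poles and one unknown constant parameter that enters the state matrix with rank one, under controllability, observability and sampling conditions. If the longest outage lasts $N$ steps and $h=\lceil\theta N\rceil$, the least worst-case noise-free overshoot over all deterministic causal stabilizing controllers is $e^{(\gamma(\theta)+o(1))N}$. We determine $\gamma$. When the unstable root locus encloses no region, the two architectures have the same exponent if and only if $\theta\ge\theta^*$, where $\theta^*\in(0,1)$ is given by a Green function. For one real unstable pole known to within $\pm1\%$ and fast sampling, $\theta^*$ is about one third.

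## 1. Introduction

A feedback loop that closes over a network can be opened by an adversary. In a Denial-of-Service (DoS) attack the adversary blocks transmissions, and an unstable process must run for long stretches without new measurements. What happens during these stretches depends on how much memory and computing power is placed at the actuator.

De Persis and Tesi (2015) modeled such attacks through bounds on their frequency and duration. Feng and Tesi (2017a) showed that a predictor co-located with the actuator attains the best possible resilience bound in this model. A cheaper option is to keep the controller remote and send packets of future inputs to a buffer (Bemporad, 1998; Quevedo and Nešić, 2011; Nagahara et al., 2014). Feng and Tesi (2017b) compared the two architectures. They proved that the remote loop is stable if its prediction horizon covers a certain *fraction* of their bound on the outage length. More recently, Beger et al. (2026) compared local and remote placement of safety constraints.

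The condition of Feng and Tesi is sufficient, and it concerns one controller. It leaves open whether the remote architecture itself needs a horizon proportional to the outage. For an exactly known controllable process it does not, since a short deadbeat packet brings the state to rest; see Liu et al. (2021) for deadbeat designs under DoS. But the smallest parameter error leaves a residual, which then grows at the open-loop rate. This suggests the following question. *If a parameter is uncertain and both architectures use their best controllers, what fraction of the outage must the buffer cover?*

The closest earlier problem is that of Chakraborty and Hammer (2009). They keep an uncertain linear system within an error bound for as long as possible after feedback is lost, and study the existence and bang-bang approximation of optimal inputs. The link between polynomial approximation and steering a family of systems with one input comes from ensemble control (Schönlein and Helmke, 2015). Olshevsky (2015) used logarithmic capacity to bound control energy. With uninterrupted feedback, Shakouri et al. (2026) stabilize compact sets of linear systems, and Ho (2026) finds the minimax peak of a scalar system with an unknown pole. To our knowledge, neither the optimal growth rate over an outage nor its dependence on the buffer has been determined.

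We make two contributions, for the single-input, one-parameter processes of Assumption 1. The first is the exact exponential growth rate of the optimal overshoot for every horizon fraction. The lower bound covers all deterministic causal controllers, including nonlinear and adaptive ones. The second is the exact fraction at which the remote rate reaches the co-located one, provided the unstable root locus encloses no region. This fraction lies strictly between zero and one.

Our approximation tools are classical: the interpolation method of Walsh (1935) and weighted extremal functions (Siciak, 1981; Saff and Totik, 1997). The condition defining the critical fraction is akin to the positivity criterion of Pritsker and Varga (1998) for weighted approximation.

### 1.1 Notation

The open unit disc is $\mathbb D$, the unit circle is $\mathbb T$, $\operatorname{Log}$ is the principal logarithm, and $\log^+=\max\{\log,0\}$. Vector norms are Euclidean. For a polynomial $P$, $\|P\|$ is the largest modulus of its coefficients and $P_{<k}$ is the sum of its terms of degree less than $k$. The letter $c$ denotes positive constants, not always the same, that do not depend on the outage length $N$, the unknown parameter or the initial state. Constants that may depend on $N$ are written $c_N$.

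## 2. Framework and paper outline

### 2.1 Process dynamics and network

Consider
$$
\dot x=A_px+Bu+d,\qquad y=x+\nu,\qquad A_p:=A+p\,LC, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, $B$ and $L$ are column vectors, and $C$ is a row vector. The disturbance $d$ and the noise $\nu$ are bounded. The constant $p$ is only known to lie in $\mathcal P=[p_-,p_+]$, with $p_-<p_+$. Put
$$
w(s):=C\operatorname{adj}(sI-A),\qquad \beta(s):=w(s)B .
$$

Transmissions are attempted at the multiples of $\Delta$, and the input may change at the multiples of $\delta=\Delta/b$, where $b$ is a positive integer. As in Feng and Tesi (2017b), DoS blocks the sensor and actuator channels together. We call the successful attempts $r_0<r_1<\dots$ *receptions*.

**Assumption 1.**

1. $(A,L)$ is controllable, $(C,A)$ is observable, and $(A_p,B)$ is controllable for all $p\in\mathcal P$.
2. Each $A_p$, $p\in\mathcal P$, has an eigenvalue with positive real part and none on the imaginary axis.
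3. Every eigenvalue $s$ of these matrices, and every root $s$ of $\beta$, satisfies $|\operatorname{Im}s|\,\delta<\pi/2$.

The third item holds for all small $\delta$.

### 2.2 Control objective

A *co-located* controller selects a new input every $\delta$ time units. A *remote* controller selects $h$ input values at each reception. The actuator plays them in order and holds the last one until a new packet overwrites the buffer. Before $r_0$ it applies zero. In both architectures, the selection may be any deterministic function of the measurements received so far and their times.

Fix a class $\mathcal D$ of DoS signals. A controller is *stabilizing* if, for every $p\in\mathcal P$, every signal in $\mathcal D$ and every initial state, $x$ and $u$ are bounded, and tend to zero whenever $d$ and $\nu$ do. Its *overshoot* is
$$
\sup\ \|x(t)\|/\|x(r_0)\| ,
$$
where $d=\nu=0$ and the supremum is over $p\in\mathcal P$, signals in $\mathcal D$, $x(r_0)\neq0$ and $t\ge r_0$.

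Let $\Gamma_h$ and $\Gamma_{\rm co}$ be the infima of the overshoot over stabilizing remote and co-located controllers. A co-located unit can imitate a buffer, and a longer buffer can imitate a shorter one. Hence $\Gamma_{\rm co}\le\Gamma_{h+1}\le\Gamma_h$.

### 2.3 Denial-of-Service: Assumptions

**Assumption 2.** $\mathcal D$ consists of the DoS signals that, in every time interval of length $t$, switch on at most $\eta+t/\tau_D$ times and are active for at most $\kappa+t/T$ time units. The parameters satisfy $1/T+\Delta/\tau_D<1$.

By Lemma 1 of Feng and Tesi (2017a), $r_0\le Q$ and $r_{i+1}-r_i\le Q+\Delta$, where
$$
Q=(\kappa+\eta\Delta)\left(1-1/T-\Delta/\tau_D\right)^{-1}.
$$
Let $N\delta$ be the largest value of $r_{i+1}-r_i$ that occurs in $\mathcal D$. We call it the *longest outage*. By a time shift, some signal in $\mathcal D$ has $r_0=0$ and $r_1=N\delta$. Our overshoot estimates depend on $\mathcal D$ only through $N$. All limits in $N$ are taken with the process and $\delta$ fixed.

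### 2.4 Previous work and paper outline

For a known process, Feng and Tesi (2017b) obtain stability of the remote predictor when
$$
h\delta>\frac{\omega_2}{\omega_1+\omega_2}(Q+\Delta), \tag{2}
$$
where $\omega_1$ and $\omega_2$ are decay and growth rates of a Lyapunov function. Our counterpart of this fraction depends on the location of the poles. Let $\Sigma$ be the set of all eigenvalues of the matrices $Z_p:=e^{-A_p\delta}$, $p\in\mathcal P$, and define
$$
\Lambda:=\Sigma\cap\mathbb D,\qquad \alpha:=-\min_{z\in\Lambda}\log|z|,\qquad
\mathcal Z:=\{0\}\cup\{e^{-\zeta\delta}:\zeta\text{ is a pole of }s/\beta(s)\}.
$$
Thus $\Lambda$ represents the unstable root locus, and $\alpha$ is the worst open-loop growth exponent per step.

For $\theta>0$, let $\mathcal S_\theta$ be the set of subharmonic functions $v$ on $\mathbb C$ such that $v(z)\le\log|z|$ on $\mathbb T\cup\Lambda$ and $v(z)-\theta\log|z|$ is bounded above near infinity. Put
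$$
V_\theta(z):=\sup_{v\in\mathcal S_\theta}v(z),\qquad \gamma(\theta):=\max_{z\in\mathcal Z}\big(-V_\theta(z)\big). \tag{3}
$$
We will show that
$$
\Gamma_{\lceil\theta N\rceil}=e^{(\gamma(\theta)+o(1))N},\qquad \Gamma_{\rm co}=e^{(\gamma(1)+o(1))N}.
$$
The gap between the architectures is therefore $\gamma(\theta)-\gamma(1)$. When $\mathbb D\setminus\Lambda$ is connected, it vanishes exactly for $\theta\ge\theta^*$, with $\theta^*$ given in (10). Section 3 turns packets into polynomials, Section 4 proves these results, and Section 5 evaluates them for a pendulum.

## 3. Remote control architecture

A *plan* is a sequence $u_0,u_1,\dots$ that is constant from index $h-1$ on. It is the input produced by one packet if no other packet arrives. We encode it by
$$
P(z):=\sum_{j=0}^{h-1}(u_j-u_{j-1})z^j,\qquad u_{-1}:=0 .
$$
Every real polynomial of degree less than $h$ encodes a plan. Let $X(t;p)$ be the disturbance-free response to the plan from a state $x$ at time zero.

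Let $\chi_p(s)=\det(sI-A_p)$. Then
$$
\chi_p(s)=\det(sI-A)-p\,w(s)L,\qquad w(s)(sI-A_p)=\chi_p(s)\,C. \tag{4}
$$
The triple $(A,L,C)$ is minimal, so $\det(sI-A)$ and $w(s)L$ are coprime. Different parameters therefore give disjoint spectra. The eigenvalues can be labeled continuously in $p$ and never cross the imaginary axis. Hence $\Lambda$ is a finite union of nondegenerate arcs. It is symmetric about the real axis and lies in $\{\operatorname{Re}z>0\}$.

By observability, $x\mapsto w(\cdot)x$ identifies $\mathbb R^n$ with the real polynomials of degree less than $n$. Under this identification $B$ becomes $\beta$ and, by (4), $A_p$ becomes multiplication by $s$ modulo $\chi_p$. Controllability of $(A_p,B)$ says that $\beta$ and $\chi_p$ are coprime. It follows that $A_px=\phi_x(Z_p)B$, where
$$
\phi_x(z):=\frac{s\,w(s)x}{\beta(s)}\bigg|_{s=-\delta^{-1}\operatorname{Log}z}.
$$
The function $\phi_x$ does not depend on $p$. It is holomorphic outside $S:=(-\infty,0]\cup\mathcal Z$, and $S\cap\Sigma=\emptyset$.

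The velocity $A_pX+Bu$ follows the free dynamics between sampling instants and jumps by $B(u_j-u_{j-1})$ at time $j\delta$. Therefore
$$
A_pX(k\delta;p)+Bu_{k-1}=Z_p^{-k}\,(\phi_x+P_{<k})(Z_p)\,B,\qquad k\ge1. \tag{5}
$$
A good packet is thus a polynomial with moderate coefficients that approximates $-\phi_x$ very accurately on $\Lambda$. We measure both requirements by
$$
J_N(x,P):=\max\Big\{1,\ \|P\|,\ \max_{z\in\Lambda}|z|^{-N}|\phi_x(z)+P(z)|\Big\}.
$$

## 4. Main result

We begin by solving this approximation problem. We then construct the two stages of a controller and compare the architectures.

### 4.1 Key lemmas

Let $\Omega:=\{z:e^{-\alpha}/2<|z|<1,\ \operatorname{Re}z>0\}$, which contains $\Lambda$. For fixed $\theta$, let $\mathcal F_k$ be the set of polynomials $F$ of degree at most $k$ with $|F(z)|\le|z|^{k/\theta}$ on $\mathbb T\cup\Lambda$.

**Lemma 1.**

(a) For each $\varepsilon>0$ there is $\rho>0$ with the following property. If $v\le0$ is subharmonic on $\Omega$ and $v\le\log|z|$ on $\Lambda$, then $v(z)\le\log|z_0|+\varepsilon$ whenever $z_0\in\Lambda$ and $|z-z_0|\le\rho$.

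(b) $V_\theta$ belongs to $\mathcal S_\theta$, is continuous, and is harmonic off $\mathbb T\cup\Lambda$. Moreover,
$$
\theta\log^+|z|-\alpha\le V_\theta(z)\le\theta\log^+|z|,\qquad
V_\theta(z)=\sup_{k\ge1,\ F\in\mathcal F_k}\frac\theta k\log|F(z)| .
$$

(c) $V_\theta\ge V_\theta(0)$ on $(-\infty,0]$.

(d) For each $z$, $V_\theta(z)$ is nondecreasing, concave and continuous in $\theta$, and tends to $-\alpha$ as $\theta\downarrow0$. For $\theta\ge1$, we have $V_\theta\ge\log|z|$ everywhere and $V_\theta=V_1$ on $\mathbb D$.

*Proof.* See Appendix A. ∎

The maximum principle gives $V_\theta(0)<0$. Hence $\gamma$ is positive, convex, nonincreasing and constant on $[1,\infty)$, and $\gamma(0^+)=\alpha$. Also, by (3), every polynomial $f$ with $\deg f\le\theta N$ satisfies
$$
|f(z)|\le M|z|^N\ \text{ on }\mathbb T\cup\Lambda\quad\Longrightarrow\quad |f|\le Me^{NV_\theta}\ \text{ on }\mathbb C. \tag{6}
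$$

**Lemma 2.** Let $\theta,g,\varepsilon>0$. Let $\phi$ be holomorphic outside a closed set $S'$ that is disjoint from $\Lambda$ and on which $V_\theta>-g$. Then there is a neighborhood $\Lambda'$ of $\Lambda$ such that, for all large $N$, some polynomial $P$ of degree less than $\theta N$ satisfies
$$
\|P\|\le ce^{(g+\varepsilon)N},\qquad |\phi(z)+P(z)|\le ce^{(g+\varepsilon)N}|z|^N\quad(z\in\Lambda').
$$

*Proof.* By Lemma 1(b), $Y:=\Lambda\cup\{V_\theta\le-g\}$ is compact. It is disjoint from $S'$. Choose a cycle $\mathcal C$ in $\mathbb C\setminus(S'\cup Y)$ with winding number one on $Y$ and zero on $S'$.

On $\mathcal C$ we have $V_\theta>-g$. By Lemma 1(b) and compactness, after raising polynomials to suitable powers, there are an integer $k$ and finitely many $F_i\in\mathcal F_k$ with
$$
\max_i|F_i(t)|\ge e^{-gk/\theta}\qquad(t\in\mathcal C).
$$
Let $\ell=\lfloor\theta N/k\rfloor$ and $H_t(z)=(F_i(z)/F_i(t))^\ell$, where $i$ is the first maximizing index at $t$. Define
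$$
P(z):=-\frac1{2\pi \mathrm i}\int_{\mathcal C}\phi(t)\,\frac{1-H_t(z)}{t-z}\,dt .
$$
This is a polynomial of degree less than $k\ell\le\theta N$.

The coefficients of $H_t$ are at most $e^{gN}$ in modulus, because $|H_t|\le e^{gN}$ on $\mathbb T$. If $R=\sum R_iz^i$ vanishes at $t$, the $j$-th coefficient of $R/(z-t)$ is $\sum_{i>j}R_it^{i-j-1}$. For $t\ne0$ it also equals $-\sum_{i\le j}R_it^{i-j-1}$. Using the first form for $|t|\le1$ and the second for $|t|>1$ bounds it by $\sum|R_i|$. Thus $\|P\|\le cNe^{gN}$.

Take $\Lambda'\subset\Omega$ so small that it stays away from $\mathcal C$, the winding number is one on it, and $|F_i(z)|\le(e^\varepsilon|z|)^{k/\theta}$ on it for all $i$. On $\Lambda'$, Cauchy's formula gives
$$
\phi(z)+P(z)=\frac1{2\pi \mathrm i}\int_{\mathcal C}\frac{\phi(t)H_t(z)}{t-z}\,dt .
$$
Since $N-k/\theta<k\ell/\theta\le N$, the second estimate follows. ∎

**Lemma 3.** For each $\theta>0$ there is a unit vector $x$ such that
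$$
\liminf_{N\to\infty}\ \frac1N\log\inf_{\deg P\le\theta N}J_N(x,P)\ \ge\ \gamma(\theta).
$$

*Proof.* Let $\deg P\le\theta N$ and write $J=J_N(x,P)$.

*Case 1: $\gamma(\theta)=-V_\theta(0)$.* Take $x=B/\|B\|$, so that $\phi_x$ is a nonzero multiple of $\operatorname{Log}z$. The error $E=\phi_x+P$ satisfies $|E|\le cNJ$ on $\Omega$ and $|E|\le J|z|^N$ on $\Lambda$. Fix $\varepsilon>0$ and apply Lemma 1(a) to $N^{-1}\log|E/(cNJ)|$. Cauchy's estimate then gives
$$
|E'(z)|\le cNJe^{\varepsilon N}|z|^N\qquad(z\in\Lambda).
$$
The function $f=zE'$ is a polynomial of degree at most $\theta N$. It satisfies $|f(0)|=1/(\delta\|B\|)$, and $|f|\le cN^2J$ on $\mathbb T$. By (6),
$$
1\le cN^2Je^{\varepsilon N}e^{NV_\theta(0)}.
$$
As $\varepsilon$ is arbitrary, the claim follows.

*Case 2: $\gamma(\theta)=-V_\theta(t)>-V_\theta(0)$ for some $t\in\mathcal Z$.* Take the unit vector $x$ so that $w(s)x$ is constant. Then $\phi_x$ has a pole at $t$. Write $\phi_x=a/q+\psi$, where $a/q$ is the sum of the principal parts, in lowest terms. Thus $\psi$ is holomorphic off $(-\infty,0]$, $\deg a<\deg q<n$, and $q(t)=0\ne a(t)$.

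Choose $g$ and $\varepsilon$ with $-V_\theta(0)<g<g+\varepsilon<\gamma(\theta)$. By Lemma 1(c), Lemma 2 applies to $\psi$ and yields a polynomial $W$. Set
$$
f:=a+q(P-W)=q\big[(\phi_x+P)-(\psi+W)\big].
$$
The first expression on $\mathbb T$ and the second on $\Lambda$ give
$$
|f(z)|\le cN\big(J+e^{(g+\varepsilon)N}\big)|z|^N\qquad(z\in\mathbb T\cup\Lambda).
$$
Also $f(t)=a(t)$ and $\deg f\le\theta N+n$. For any $\theta'>\theta$ and large $N$, (6) gives
$$
cN\big(J+e^{(g+\varepsilon)N}\big)\ge e^{-NV_{\theta'}(t)} .
$$
As $\theta'\downarrow\theta$, the exponent $-V_{\theta'}(t)$ tends to $\gamma(\theta)>g+\varepsilon$. This proves the claim. ∎

### 4.2 Closed-loop behavior after the first measurement

The first packet must keep the state small for every $p$. It must also make the next measurement informative, since otherwise the attacker could extract a second large overshoot from the next outage. Both goals can be met at the same exponential cost.

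**Lemma 4.** Let $\theta>0$, $g>\gamma(\theta)$ and $h=\lceil\theta N\rceil$. There is an integer $m\ge2$, independent of $N$, such that for all large $N$ and every unit vector $x$ some plan has the following properties.

(a) $|u_k|\le ce^{gN}$ for all $k$, and $\|X(t;p)\|\le ce^{gN}$ for all $p\in\mathcal P$ and $0\le t\le N\delta$.

(b) For each integer $k\ge3n$, the map $p\mapsto X(k\delta;p)$ takes no value more than $m$ times on $\mathcal P$.

*Proof.* The case $n=1$ is treated in Appendix B. Let $n\ge2$ and fix $g_1\in(\gamma(\theta),g)$.

By Lemma 1(c), $V_\theta\ge-\gamma(\theta)$ on $S$. Apply Lemma 2 to $\phi_x$ for $x$ in a basis and extend linearly. By symmetry, we may replace the coefficients by their real parts. We obtain a real $P$ of degree less than $h$ with
$$
\|P\|\le ce^{g_1N},\qquad|\phi_x+P|\le ce^{g_1N}|z|^N\ \text{ on a fixed neighborhood of }\Lambda. \tag{7}
$$
In particular, $|u_k|\le h\|P\|\le ce^{gN}$.

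For $1\le k\le N$, let $E_k=z^{-k}(\phi_x+P_{<k})$. Near $\Sigma\setminus\Lambda$ we have $|z|>1$, so $|E_k|\le c+h\|P\|$. Near $\Lambda$ we have $|z|<1$ and
$$
E_k=z^{-k}(\phi_x+P)-z^{-k}(P-P_{<k}),
$$
so $|E_k|\le ce^{g_1N}+h\|P\|$. Cauchy's formula for matrix functions, on a fixed cycle around $\Sigma$, gives $\|E_k(Z_p)\|\le ce^{gN}$ uniformly in $p$. Since $A_p^{-1}$ is uniformly bounded, (5) proves (a) at the sampling instants. Intermediate times cost a constant factor.

For (b), we perturb $\mathbf u=(u_0,\dots,u_{3n-1})$, assuming $h>3n$. Let $p_1,p_2,p_3$ be distinct points of a slightly larger open interval on which Assumption 1 still holds. The three sampled systems are controllable and have disjoint spectra, so their parallel connection is controllable. Its state matrix is invertible. For $k\ge3n$, the map $\mathbf u\mapsto(X(k\delta;p_i))_{i=1}^3$ is therefore an affine bijection of $\mathbb R^{3n}$.

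It follows that the equations
$$
X(k\delta;p_1)=X(k\delta;p_2)=X(k\delta;p_3)
$$
define a manifold of dimension $n+3$ in the variables $(p_1,p_2,p_3,\mathbf u)$. Since $n+3<3n$, its projection to the $\mathbf u$-space has measure zero, and so does the union over $k$. An arbitrarily small perturbation thus gives (b) with $m=2$ and preserves (a). ∎

### 4.3 Closed-loop behavior once few parameters remain

A bounded number of candidate processes can be brought to rest together at bounded cost.

**Lemma 5.** Fix $m$ and let $h>mn$. For every state $x$ and every nonempty set $\mathcal P'\subset\mathcal P$ with at most $m$ elements, there is a plan with $|u_k|\le c\|x\|$ such that $X(t;p)=0$ for all $p\in\mathcal P'$ and $t\ge(mn+1)\delta$. The constant does not depend on $\mathcal P'$.

*Proof.* Let $q(z)=\prod_{p\in\mathcal P'}\det(zI-Z_p)$. Fix a cycle with winding number one on $\Sigma$ and zero on $S\cup\{1\}$, and put
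$$
P(z):=\frac{z-1}{2\pi \mathrm i}\oint\frac{\phi_x(t)}{1-t}\,\frac{1-q(z)/q(t)}{t-z}\,dt .
$$
Then $P/(z-1)$ is the Hermite interpolant of $\phi_x/(1-z)$ at the roots of $q$. Hence $P$ is real, $\deg P\le mn$, $P(1)=0$, and $(\phi_x+P)(Z_p)=0$ for $p\in\mathcal P'$.

The coefficients of $q$ are bounded and $|q|$ is bounded below on the cycle, uniformly in $\mathcal P'$. Thus $\|P\|\le c\|x\|$. Finally, $u_k=P(1)=0$ for $k\ge mn$, and (5) gives the result. ∎

### 4.4 Stability and overshoot analysis

**Theorem 1.** Under Assumptions 1 and 2, for every $\theta>0$,
$$
\lim_{N\to\infty}\frac1N\log\Gamma_{\lceil\theta N\rceil}=\gamma(\theta),\qquad
\lim_{N\to\infty}\frac1N\log\Gamma_{\rm co}=\gamma(1). \tag{8}
$$

*Proof.* *Step 1: lower bound.* Consider a remote controller with $h=\lceil\theta N\rceil$ and finite overshoot $M$. Use the attack with $r_0=0$ and $r_1=N\delta$, the initial state $x$ of Lemma 3, and $d=\nu=0$.

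The inputs $u_0,\dots,u_{N-1}$ are then the same for all $p$. Two consecutive sampled states determine the input between them, so $|u_k|\le cM$. Let $P$ encode these $N$ inputs. Its degree is less than $\min\{h,N\}$, hence at most $\theta N$.

Let $z=e^{-s\delta}\in\Lambda$, where $\chi_p(s)=0$. By (4), $w(s)$ is a left eigenvector of $A_p$. Multiplying (5) by it gives
$$
s\,w(s)X(N\delta;p)+\beta(s)u_{N-1}=\beta(s)\,z^{-N}\big(\phi_x(z)+P(z)\big). \tag{9}
$$
Since $|\beta|$ is bounded below on the compact set of poles, $J_N(x,P)\le cM$. Lemma 3 gives the lower bound. For a co-located controller, the same argument applies with $\deg P<N$, that is, with $\theta=1$.

Because $\Gamma_{\rm co}\le\Gamma_N$, it remains to prove the upper bound for the remote architecture. Fix $g>\gamma(\theta)$, take $m$ from Lemma 4, and let $N$ be large. Put $k_*=(m+1)n$ and $N'=N+k_*$.

*Step 2: stages and cycles.* A *stage* begins at a reception, where a plan is chosen. It ends at the first reception that is at least $k_*$ steps later. At receptions in between, the controller resends the unused part of the plan, padded with its last value. Each stage thus executes one plan for some $k\in[k_*,N']$ steps. A *cycle* consists of two stages.

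*Step 3: a rule for one cycle.* Fix a unit vector $\bar x$. We construct a tolerance $\mu_{\bar x}>0$ and a rule that uses finitely many plans, with the following property. If the cycle starts within $2\mu_{\bar x}$ of $\bar x$ and $\|d\|,\|\nu\|\le\mu_{\bar x}$, then the state and input stay below $ce^{gN}$, and the final state has norm at most $1/2$.

The first stage uses the plan of Lemma 4 for $\bar x$, with nominal response $X(t;p)$. Bound (a) of that lemma extends to $t\le N'\delta$ at the cost of a constant factor.

Fix a stage length $k\in[k_*,N']$ and a point $\xi$ of the compact set $Y_k=\{X(k\delta;p):p\in\mathcal P\}$. At most $m$ parameters satisfy $X(k\delta;p)=\xi$. Assign to $\xi$ the plan of Lemma 5 for the state $\xi$ and these parameters.

As $\sigma\downarrow0$, the compact sets $\{p:\|X(k\delta;p)-\xi\|\le4\sigma\}$ decrease to this finite set of parameters. By continuity, some $\sigma_\xi\in(0,1)$ therefore has the following property. Whenever $X(k\delta;p)$ and the starting state of the second stage are both within $4\sigma_\xi$ of $\xi$, and $\|d\|\le\sigma_\xi$, the response to the assigned plan has norm

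- at most $c\|\xi\|+1/2$ on $[0,N'\delta]$, and
- at most $1/2$ on $[k_*\delta,N'\delta]$.

Cover each $Y_k$ by finitely many balls with centers $\xi$ and radii $\sigma_\xi$. Let $\sigma$ be the smallest radius used for any $k$. Choose $\mu_{\bar x}\le\sigma$ so small that, during the first stage, the true and measured states stay within $\sigma$ of $X(t;p)$.

At the end of that stage the controller knows $k$. It picks a center with $\|y-\xi\|\le2\sigma_\xi$ and applies the assigned plan, or the zero plan if there is no such center. Within the stated tolerances such a center exists. For any such center, $X(k\delta;p)$ is within $3\sigma_\xi$ of $\xi$ and the true state is within $4\sigma_\xi$. The rule therefore has the required property.

*Step 4: the controller.* Cover the unit sphere by finitely many balls with centers $\bar x$ and radii $\mu_{\bar x}$, and let $\mu$ be the smallest radius. At the start of each cycle, the controller picks a ball containing $y/\|y\|$. It runs the corresponding rule, dividing measurements by this initial $\|y\|$ and multiplying inputs by it. If $y=0$, it applies zero throughout the cycle.

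Let $x$ and $x^+$ be the states at the start and end of a cycle. Let $\omega$ be the supremum of $\|d\|$ and $\|\nu\|$ over the cycle. If $y\ne0$ and $\omega\le\mu\|y\|$, Step 3 gives $\|x^+\|\le\|y\|/2$. Otherwise, the initial state and all inputs are bounded by $c_N\omega$. In either case,
$$
\|x^+\|\le\tfrac12\|x\|+c_N\omega,\qquad \|x(t)\|+|u(t)|\le ce^{gN}\|x\|+c_N\omega
$$
throughout the cycle. Cycles have bounded length and $r_0\le Q$. The controller is therefore stabilizing, and its overshoot is at most $ce^{gN}$. Letting $g\downarrow\gamma(\theta)$ completes the proof. ∎

We can now locate the fraction at which the gap closes. The connectedness condition below holds, for instance, when all unstable poles are real.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathbb D\setminus\Lambda$ be connected. Let $G$ be the Green function of $\mathbb D\setminus\Lambda$ with pole at $0$, and put
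$$
\theta^*:=1-\min_{z\in\mathbb T}|\nabla G(z)| . \tag{10}
$$
Then $0<\theta^*<1$ and $0<\gamma(1)<\alpha$, and
$$
\lim_{N\to\infty}\frac1N\log\frac{\Gamma_{\lceil\theta N\rceil}}{\Gamma_{\rm co}}\quad
\begin{cases}>0,&0<\theta<\theta^*,\\ =0,&\theta\ge\theta^*.\end{cases}
$$
If, in addition, $\beta$ has no root with positive real part, then
$$
\gamma(1)=\log\operatorname{cap}\big(\overline{\mathbb D}\cup\{1/z:z\in\Lambda\}\big), \tag{11}
$$
where $\operatorname{cap}$ is the logarithmic capacity.

*Proof.* By Lemma 1, $V_1$ is continuous, harmonic on $\mathbb D\setminus\Lambda$, and equal to $\log|z|$ on $\mathbb T\cup\Lambda$. Hence $G=V_1-\log|z|$, and $-\alpha<V_1<0$ on $\mathbb D\setminus\Lambda$. Outside $\mathbb D$ we have $V_1\ge0$. Thus $\gamma(1)=-V_1(t)$ for some $t\in\mathcal Z\cap(\mathbb D\setminus\Lambda)$, and $0<\gamma(1)<\alpha$.

By reflection, $V_1$ is smooth up to $\mathbb T$ from inside, with radial derivative $\partial_rV_1=1-|\nabla G|$. Hopf's lemma, applied to $V_1$ and to $G$, places this derivative in $(0,1)$. Therefore $\theta^*=\max_{\mathbb T}\partial_rV_1\in(0,1)$.

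Let $\theta^*<\theta\le1$. Then $V_1\ge\theta\log|z|$ just inside $\mathbb T$. Define $v=V_1$ on $\mathbb D$ and $v=\theta\log|z|$ elsewhere. Near $\mathbb T$, the continuous function $v$ dominates the harmonic function $\theta\log|z|$, and the two agree on $\mathbb T$. So $v$ satisfies the sub-mean inequality on $\mathbb T$ and belongs to $\mathcal S_\theta$. This gives $\gamma(\theta)\le\gamma(1)$, hence equality. Continuity extends the equality to $\theta^*$, and $\gamma$ is constant on $[1,\infty)$.

Conversely, suppose that $\theta<\theta^*$ and $\gamma(\theta)=\gamma(1)$. The harmonic function $V_\theta-V_1\le0$ then vanishes at $t$, hence on all of $\mathbb D\setminus\Lambda$. Take $z_0\in\mathbb T$ with $\partial_rV_1(z_0)>\theta$. Near $z_0$, the subharmonic function $V_\theta-\theta\log|z|$ is negative inside $\mathbb D$, nonpositive outside, and zero at $z_0$. This contradicts the maximum principle. Theorem 1 now gives the stated dichotomy.

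If $\beta$ has no root with positive real part, then $\mathcal Z\cap\mathbb D=\{0\}$, so $\gamma(1)=-V_1(0)$. The function $G(1/z)$ is the Green function, with pole at infinity, of the complement of the set in (11). It equals $\log|z|+V_1(0)+o(1)$ as $z\to\infty$, which proves (11). ∎

**Corollary 1.** In Theorem 2, suppose that the unstable poles fill a real interval $[a_1,a_2]$. Put $\lambda_i=\cosh(a_i\delta)$ for $i=1,2$, and $D(\lambda)=(\lambda^2-1)(\lambda-\lambda_1)(\lambda-\lambda_2)$. Then
$$
\theta^*=1-\frac{\lambda_0-1}{\sqrt{(\lambda_1-1)(\lambda_2-1)}},\qquad
\lambda_0:=\frac{\int_1^{\lambda_1}\lambda\,D(\lambda)^{-1/2}d\lambda}{\int_1^{\lambda_1}D(\lambda)^{-1/2}d\lambda}.
$$
If $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of modulus $a_1/a_2$, then
$$
\lim_{\delta\to0}\theta^*=1-\frac{a_2}{a_1}\Big(1-\frac{\mathbf E}{\mathbf K}\Big). \tag{12}
$$

*Proof.* The map $\lambda=(z+1/z)/2$ sends $\mathbb D\setminus\Lambda$ conformally onto the complement of $[-1,1]\cup[\lambda_1,\lambda_2]$, with $0\mapsto\infty$. The Green function of this complement is the real part of a primitive of $(\lambda-\lambda_0)/\sqrt{D(\lambda)}$, where $\lambda_0$ makes the integral over the gap vanish (Widom, 1969). On $\mathbb T$ we have $|d\lambda/dz|=\sqrt{1-\lambda^2}$, so
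$$
|\nabla G|=\frac{\lambda_0-\lambda}{\sqrt{(\lambda_1-\lambda)(\lambda_2-\lambda)}},\qquad-1\le\lambda\le1 .
$$
Since $1<\lambda_0<\lambda_1<\lambda_2$, the minimum is at $\lambda=1$.

For (12), substitute $\lambda=1+(\lambda_1-1)\sin^2\varphi$. As $\delta\to0$, the ratio $(\lambda_0-1)/(\lambda_1-1)$ tends to the mean of $\sin^2\varphi$ on $[0,\pi/2]$ with weight $(1-(a_1/a_2)^2\sin^2\varphi)^{-1/2}$. This mean is $(a_2/a_1)^2(1-\mathbf E/\mathbf K)$. Finally, $(\lambda_1-1)/(\lambda_2-1)\to(a_1/a_2)^2$. ∎

**Remark 1.** Since $\gamma(0^+)=\alpha$ and $\Gamma_h$ is monotone, any buffer with $h=o(N)$ has $\Gamma_h\ge e^{(\alpha-o(1))N}$. A horizon proportional to the outage, as in (2), is thus necessary for any improvement on the open-loop exponent.

**Remark 2.** A predictor based on a nominal value of $p$, with a fixed gain that stabilizes the sampled nominal model, gives no such improvement in either architecture. As $h\to\infty$, its polynomials converge on $\overline{\mathbb D}$ to a function $P_\infty$ holomorphic on $\mathbb D$. For $x=B$, the function $\phi_x+P_\infty$ has a logarithmic singularity, so it has only finitely many zeros on $\Lambda$. Applying (9) at other points of $\Lambda$, with $|z|$ close to $e^{-\alpha}$, shows that the overshoot is at least $e^{(\alpha-o(1))N}$.

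**Remark 3.** The same exponent governs saturation. Impose $|u|\le1$ and $d=\nu=0$, and let $h=\lceil\theta N\rceil$. The supremal radius of a centered ball of states $x(r_0)$ that can be steered asymptotically to zero, for all $p$ and all attacks in $\mathcal D$, is $e^{-(\gamma(\theta)+o(1))N}$. One inequality is the input bound in Step 4. For the other, a bounded trajectory must satisfy $|w(s)x(t)|\le|\beta(s)|/\operatorname{Re}s$ at each unstable pole $s$. If the initial state is $R$ times the vector $x$ of Lemma 3, then (9) gives $J_N(x,P/R)\le\max\{1,c/R\}$, and Lemma 3 bounds $R$.

## 5. A numerical example

Consider the linearized inverted pendulum $\ddot\varphi=p\varphi+u$, for which
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=L=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
$$
Let the unstable pole $\sqrt p$ range over $[a_1,a_2]=[1-\epsilon,1+\epsilon]$. Here $\beta=1$, and Assumption 1 holds for every $\delta$. Formula (12) gives the following values.

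| Pole uncertainty $\epsilon$ | 0.1% | 1% | 10% | 50% |
|---|---|---|---|---|
| Critical fraction as $\delta\to0$ | 0.24 | 0.33 | 0.54 | 0.83 |

As $\epsilon\to0$, the expression in (12) is asymptotic to $2/\log(4/\epsilon)$. A better model therefore shortens the required buffer very slowly. With an exact model, three values suffice to bring this process to rest. With a $0.1\%$ error, matching the co-located exponent takes about a quarter of the longest outage.

The benefit of reaching $\theta^*$ is large. The set in (11) is contained in $\overline{\mathbb D}\cup[1,e^{a_2\delta}]$, whose capacity is $\cosh^2(a_2\delta/2)$. Hence $\gamma(1)\le(a_2\delta)^2/4$. For $\epsilon=10\%$ and $\delta=0.1$, the nominal predictor has exponent at least $\alpha=0.11$ per step for every horizon fraction. The optimal exponent for $\theta\ge\theta^*$ is below $0.0031$.

## 6. Concluding remarks

For the processes of Assumption 1, we determined the optimal overshoot exponent of co-located and remote control under DoS. Parameter uncertainty makes a horizon proportional to the outage necessary for improving on open-loop growth. When the unstable root locus encloses no region, covering the fraction $\theta^*<1$ of the outage is necessary and sufficient to reach the co-located exponent. The roots of $\beta$ can change that exponent, but $\theta^*$ depends only on the unstable poles and the sampling period.

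The comparison is on the exponential scale, and we do not claim that $\Gamma_h/\Gamma_{\rm co}$ stays bounded above the critical fraction. The controller is obtained by a compactness argument. It is stable under disturbances and noise, but its gain from these signals has not been optimized. That gain, several uncertain parameters, and poles on the imaginary axis remain to be studied.

## Appendix A. Proof of Lemma 1

Besides basic properties of subharmonic functions (Ransford, 1995), we use two classical results.

*Beurling's projection theorem* (Ransford, 1995, Section 4.5). Suppose an arc joins the center $z_0$ of a disc of radius $R$ to its boundary. Then the harmonic measure of the arc, seen from a point $z$ in the rest of the disc, is at least $1-2\sqrt{|z-z_0|/R}$.

*Siciak's theorem* (Siciak, 1981; Saff and Totik, 1997, Appendix B). Let $q$ be continuous on a compact set $Y\subset\mathbb C$. Consider the pointwise supremum of all subharmonic $v$ with $v\le q$ on $Y$ and $v\le\log^+|z|+O(1)$. It is unchanged if $v$ is restricted to functions $k^{-1}\log|F|$, with $k\ge1$ and $F$ a polynomial of degree at most $k$.

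(a) The set $\Lambda$ is a finite union of nondegenerate arcs. For small $R$, every $z_0\in\Lambda$ is therefore joined within $\Lambda$ to the circle $|z-z_0|=R$. Reduce $R$ so that all these closed discs lie in $\Omega$ and $\log(|z_0|+R)\le\log|z_0|+\varepsilon/2$. For $|z-z_0|\le\rho<R/4$, the two-constants theorem and Beurling's estimate give
$$
v(z)\le\big(1-2\sqrt{\rho/R}\big)\log(|z_0|+R)\le\log|z_0|+\varepsilon/2+2\alpha\sqrt{\rho/R}.
$$
Take $\rho$ small.

(b) The maximum principle, inside and outside $\mathbb T$, gives $v\le\theta\log^+|z|$ for all $v\in\mathcal S_\theta$. Also $\theta\log^+|z|-\alpha\in\mathcal S_\theta$. This proves the two bounds.

The upper semicontinuous regularization of $V_\theta$ is subharmonic and at most $\theta\log^+|z|$. By (a), it is at most $\log|z|$ on $\Lambda$. It thus belongs to $\mathcal S_\theta$ and equals $V_\theta$. Poisson modification on a closed disc disjoint from $\mathbb T\cup\Lambda$ preserves $\mathcal S_\theta$, so $V_\theta$ is harmonic off that set. Siciak's theorem with $q=\theta^{-1}\log|z|$ gives the polynomial representation. The representation makes $V_\theta$ lower semicontinuous, hence continuous.

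(c) For $\tau>0$, let $z^*=-\tau-\bar z$ be the reflection in the line $\operatorname{Re}z=-\tau/2$. Define $v(z)=\max\{V_\theta(z),V_\theta(z^*)\}$ to the left of this line and $v=V_\theta$ elsewhere. The two functions agree on the line, so $v$ is subharmonic by the gluing lemma.

To the left of the line $|z^*|\le|z|$, so $v\le\theta\log^+|z|$ everywhere. Since $\Lambda$ lies to the right, $v\in\mathcal S_\theta$. Hence $V_\theta(-\tau)\ge v(-\tau)\ge V_\theta(0)$.

(d) The sets $\mathcal S_\theta$ increase with $\theta$. A convex combination of members of $\mathcal S_{\theta_1}$ and $\mathcal S_{\theta_2}$ lies in the set indexed by the same combination of $\theta_1$ and $\theta_2$. This gives monotonicity and concavity, and hence continuity on $(0,\infty)$.

As $\theta\downarrow0$, $V_\theta$ decreases to a subharmonic function on $\mathbb C$ with values in $[-\alpha,0]$. Such a function is constant. It is at most $\log|z|$ on $\Lambda$, so it equals $-\alpha$.

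For $\theta\ge1$ we have $\log|z|\in\mathcal S_\theta$, so $V_\theta\ge\log|z|$, with equality on $\mathbb T$. The function equal to $V_\theta$ on $\mathbb D$ and to $\log|z|$ elsewhere then lies in $\mathcal S_1$, by the gluing lemma. Thus $V_\theta=V_1$ on $\mathbb D$. ∎

## Appendix B. Proof of Lemma 4 for $n=1$

Here $\Lambda=[z_1,z_2]\subset(0,1)$, $\mathcal Z=\{0\}$ and $\phi_x=-x(B\delta)^{-1}\log z$. The map $p\mapsto z=Z_p$ is injective.

Fix $g_1\in(\gamma(\theta),g)$. By Lemma 1(b), there are $k_0$ and $F\in\mathcal F_{k_0}$ with $|F(0)|\ge e^{-g_1k_0/\theta}$. Replacing $F(z)$ by $F(z)\overline{F(\bar z)}$ and doubling $k_0$, we may take $F$ real. Let $\ell=\lfloor(h-1)/k_0\rfloor$ and $f=(F/F(0))^\ell$. Then $f(0)=1$ and $|f|\le ce^{g_1N}|z|^N$ on $\mathbb T\cup\Lambda$.

Define a polynomial $W$ of degree less than $h$ by
$$
\log z+W(z)=\int_{z_1}^z\frac{f(t)}t\,dt ,
$$
and let $P=-x(B\delta)^{-1}W$. Since $t^N$ is increasing, the bounds (7) hold with $\Lambda$ in place of its neighborhood. As $Z_p$ is a scalar, this suffices for the proof of (a) in Section 4.2.

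For (b), fix $k\ge1$ and a value of $X(k\delta;p)$. By (5), each parameter that gives this value corresponds to a positive zero of
$$
\psi(z)=\log z+W_{<k}(z)+z^k(c_1+c_2\log z),
$$
where $c_1,c_2$ are real numbers. For suitable real $c_3,c_4$,
$$
\psi_1:=z\psi'=f_{<k}+z^k(c_3+c_4\log z).
$$

The operator $\mathcal L\varphi:=F\varphi'-\ell F'\varphi$ annihilates $f$. Hence $\mathcal Lf_{<k}=-\mathcal L(f-f_{<k})$ is divisible by $z^{k-1}$ and has degree at most $k+k_0-2$. Consequently,
$$
\mathcal L\psi_1=z^{k-1}\big(q_1(z)+q_2(z)\log z\big),\qquad\deg q_1,\deg q_2\le k_0 .
$$

If $\mathcal L\psi_1\equiv0$, then $\psi_1$ is a multiple of $F^\ell$. It is nonzero because $\psi_1(0^+)=1$, so it has at most $k_0$ distinct zeros.

Otherwise, substitute $z=e^t$. The bracket becomes a nonzero sum $\sum_{j=0}^{k_0}(a_j+b_jt)e^{jt}$, which has at most $2k_0+1$ real zeros by repeated use of Rolle's theorem. Now $(\psi_1/F^\ell)'=\mathcal L\psi_1/F^{\ell+1}$, and the zeros of $F$ cut $(0,\infty)$ into at most $k_0+1$ intervals. Rolle's theorem on these intervals shows that $\psi_1$ has at most $(2k_0+1)+(k_0+1)+k_0$ distinct positive zeros.

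In both cases, $\psi$ has at most $m:=4k_0+3$ positive zeros. This number does not depend on $N$ or $k$. ∎
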